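# S-NAG: Near-Optimal Acceleration with Optimal Stability under a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent responds proportionally to arbitrarily small changes in its initialization, data or gradients. Nesterov's method can amplify such changes exponentially, and Attia and Koren (2021) asked whether another accelerated method is polynomially stable. The known remedy solves a regularized problem to a precision set by the perturbation, so its cost diverges as the perturbation shrinks. We show that a Lipschitz Hessian removes this conflict, up to a subpolynomial factor. Our method, **S-NAG**, is deterministic and dimension-free, and its coefficients are fixed in advance. It reaches error $\varepsilon$ on smooth convex functions with $\varepsilon^{-1/2-o(1)}$ gradients, and its sensitivity is optimal up to a constant at every scale. It therefore has rate $T^{-2+o(1)}$ and uniform stability $O(T^2/n)$ for all $n$ at once. On strongly convex functions it contracts, and its fully unrolled derivative converges at the accelerated rate. Nesterov's method remains superpolynomially unstable on the same class. We also identify how much regularity is needed: polynomial stability with $\varepsilon^{-1/2-o(1)}$ queries is possible if and only if the Hessian's Lipschitz constant is at most $\exp(\varepsilon^{-o(1)})$.

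## 1 Introduction

Learning theory often treats an optimizer as a map from a problem to a solution. Stability arguments bound how far the solution moves when one training example is replaced. Meta-learning and hyperparameter optimization differentiate through the map. Both need the output to respond in proportion to the input, and differentiation needs this at arbitrarily small scales.

Gradient descent has this property on smooth convex problems (Hardt et al., 2016), but it takes $\Theta(1/\varepsilon)$ steps to reach error $\varepsilon$. Nesterov's accelerated gradient method (NAG) takes $O(\varepsilon^{-1/2})$ steps. Chen et al. (2018) proved that NAG is stable on quadratics and conjectured the same in general. Attia and Koren (2021) refuted the conjecture. Their main open question was whether a different accelerated method is $\mathrm{poly}(T)$-stable after $T$ steps.

Attia and Koren (2022) gave an answer for perturbations of a known size $1/n$. They approximate a regularized minimizer so closely that the optimization error is smaller than the effect of the perturbation. This costs a factor $\log n$, and they asked whether that factor can be removed. For a fixed budget, their argument gives neither a Lipschitz constant nor a derivative bound.

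Our method lets a controlled amount of instability build up and then erases it. Suppose that one run of NAG is already close to the minimizer. If the Hessian is Lipschitz, the difference between this run and any other run is itself an approximate run of NAG, so it converges at the accelerated rate. Erasing the instability only at the end is too expensive. We therefore erase it at each level of a hierarchy of proximal problems. Our contributions are as follows.

- **Stable acceleration.** S-NAG reaches error $\varepsilon$ with $\varepsilon^{-1/2-o(1)}$ gradients. It is $2$-Lipschitz in the initialization and has the optimal sensitivity $O(1/\varepsilon)$ to gradient errors. Its cost does not depend on the perturbation size, the sample size or the dimension.
- **Contraction and unrolled derivatives.** At condition number $\kappa$, a budget of $\kappa^{1/2+o(1)}+O(\sqrt\kappa\log(1/\xi))$ gradients gives a $\xi$-contraction whose unrolled derivative is $\xi$-accurate.
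- **A sharp threshold.** A Lipschitz Hessian does not repair NAG itself. For general algorithms, the exponent $1/2$ is compatible with polynomial stability exactly when the logarithm of the Hessian's Lipschitz constant is subpolynomial.

These results settle the question at the level of exponents. We do not obtain the exact rate $O(1/T^2)$.

## 2 Related Works

### 2.1 Stability of Accelerated Methods

Uniform stability is due to Bousquet and Elisseeff (2002), and Chen et al. (2018) studied its trade-off with optimization error. Yuan and Ma (2020) and Attia and Koren (2021) proved exponential instability of NAG by switching the curvature along its trajectory. Regularization followed by high-precision solving gives uniform stability (Attia and Koren, 2022) and reproducibility (Zhang et al., 2023), at a cost logarithmic in the inverse perturbation. Recent work treats accelerated methods on quadratics (Li and Daescu, 2026) and stochastic gradient descent with momentum (Lei et al., 2026). To our knowledge, gradient descent has the best published cost for optimal stability at all scales on general convex objectives, with or without a Lipschitz Hessian.

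### 2.2 Differentiating Through Optimizers

Unrolled derivatives converge asymptotically under local conditions (Gilbert, 1992; Mehmood and Ochs, 2020). The non-asymptotic bounds of Grazzi et al. (2020) assume that the iteration is a contraction, and Scieur et al. (2022) study quadratics. Yang et al. (2023) bound the sensitivity of general learned optimizers by the gradient and Hessian gaps between two tasks, with constants exponential in the horizon. We measure the distance between objectives by the same two gaps.

### 2.3 Proximal Acceleration and Oracle Lower Bounds

Our outer loop is the inexact accelerated proximal point method (Güler, 1992; Lin et al., 2015). Lemma 1 is a standard inexact analysis in the spirit of Schmidt et al. (2011). The new parts of the upper bound are Proposition 1 and its recursive use. The lower bound starts from Nesterov's (2004) chain, with the dead zones and random rotation of Woodworth and Srebro (2016). Its last step resembles Markov inequalities for polynomials with bounded coefficients (Borwein and Erdélyi, 1997).

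## 3 Problem Formulation and Algorithm

### 3.1 Problem Definition

Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth. Given $y$ and $\eta>0$, we approximate
$$p=\operatorname{prox}_{\eta f}(y)=\arg\min_x\Big\{f(x)+\frac{\|x-y\|^2}{2\eta}\Big\},\qquad \kappa=\eta L\ge4 .$$
Both convex and strongly convex minimization reduce to this task. We compare a *reference run* on $(f,y)$, with output $x$, to a *perturbed run* of the same algorithm, with output $x'$. Primes always refer to the perturbed run.

### 3.2 S-NAG Algorithm

Dividing $f$ by $L$, we describe the method for $L=1$ and $\eta=\kappa$. For a step map $\mathcal T$ and $b\ge1$, let $\mathrm{NAG}(\mathcal T,b,x_0,K)$ be the point $x_K$ given by
$$x_{-1}=x_0,\qquad w_k=x_k+\frac{b-1}{b+1}(x_k-x_{k-1}),\qquad x_{k+1}=\mathcal T(w_k).\tag{1}$$
The gradient step for a proximal problem is
$$G_{\eta,y}(w)=\frac{\eta\,(w-\nabla f(w))+y}{1+\eta}.$$

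> **Algorithm 1: S-NAG**
>
> **Input:** center $y$, integer depth $1\le D\le\log_4\kappa$, precision $m$, accuracy $\xi\in(0,1]$.
>
> Set $B=\kappa^{1/(2D)}$, $\eta_j=B^{2j}$, $b_j=\sqrt{1+\eta_j}$ and $N=\lceil4Bm\rceil$.
>
> **Procedure $S_j(y)$:**
> 1. If $j=1$, apply $G_{\eta_1,y}$ to $y$ a total of $\lceil b_1^2m\rceil$ times and return the result.
> 2. *Transport:* $u=\mathrm{NAG}\big(w\mapsto S_{j-1}((1-B^{-2})w+B^{-2}y),\,B,\,y,\,N\big)$.
> 3. *Settle:* return $\mathrm{NAG}\big(G_{\eta_j,y},\,b_j,\,u,\,\lceil4b_j(3N+m)\rceil\big)$.
>
> **Main:** Set $x=S_D(y)$. Twice, replace $x$ by $\mathrm{NAG}\big(G_{\kappa,y},b_D,x,\lceil4b_D(m+\log(1/\xi))\rceil\big)$. Output $x$.

Transport finds the proximal point with only $N$ momentum steps, so it amplifies perturbations by at most $e^{O(N)}$. Settling removes this amplification. The method stores $O(D)$ vectors and forms only linear combinations with predetermined coefficients.

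## 4 Stability Theorem of S-NAG

### 4.1 Technical Assumptions and Definitions

**Assumption 1.** The function $f$ is convex and $L$-smooth, and $\|y-p\|\le R$.

The distance bound holds whenever $f$ has a minimizer within distance $R$ of $y$.

**Assumption 2.** The Hessian $\nabla^2f$ is $\rho$-Lipschitz in operator norm.

This holds, for example, for logistic and softmax regression with bounded features.

**Assumption 3.** The perturbed run has an arbitrary center $y'$ and a convex $L$-smooth objective $f'$. The map $\nabla f'-\nabla f$ has norm at most $\Delta$ and is $\widetilde\Delta$-Lipschitz. Each gradient of $f'$ is received with an arbitrary error of norm at most $\delta$.

We write $p'=\operatorname{prox}_{\eta f'}(y')$. None of these perturbations has to be small, and $f'$ need not have a Hessian.

### 4.2 Main Theorem

We first state the effect of settling. Only the reference run has to be near its minimizer.

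**Proposition 1.** *Let Assumptions 1–3 hold with $L=1$ and any $\eta>0$, and put $b=\sqrt{1+\eta}$. Run (1) with $\mathcal T=G_{\eta,y}$ from $x_0$, and run its perturbed version from any $x_0'$. Suppose that $\|w_k-p\|\le a$ for all $k$. Then $E_k=\|(x_k'-x_k)-(p'-p)\|$ satisfies*
$$E_K\le2b\,e^{-K/(4b)}E_0+6b^2\rho a\,\|p'-p\|+6\eta(\delta+\widetilde\Delta a),$$
*provided that $6b^2\rho a\le1$.*

**Theorem 1.** *Let Assumptions 1–3 hold, and let $m\ge\log\big(400\kappa^4(1+\rho R/L)\big)$. Algorithm 1 uses*
$$T\le2(10m)^D\kappa^{\frac12+\frac1{2D}}+12\sqrt\kappa\log(1/\xi)$$
*gradients. Its outputs satisfy $\|x-p\|\le\xi\|y-p\|$ and*
$$\|(x'-x)-(p'-p)\|\le\xi\big(\|y'-y\|+\eta\Delta+\eta R\widetilde\Delta\big)+7\eta\delta .\tag{2}$$
*The choice $D=\big\lceil\sqrt{\log\kappa/(2\log(10m))}\big\rceil$ gives*
$$T\le\sqrt\kappa\,\Big(20m\,e^{\sqrt{2\log\kappa\,\log(10m)}}+12\log(1/\xi)\Big).\tag{3}$$

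The first term of (3) is $\kappa^{1/2+o(1)}$ whenever $m=\kappa^{o(1)}$. The bound on $\|x-p\|$ does not use Assumption 2.

**Corollary 1 (Convex objectives).** *Let $f$ be convex and $L$-smooth, satisfy Assumption 2, and have a minimizer within distance $R$ of $y$. Take $\eta=R^2/\varepsilon$ and $\xi=(1+\kappa)^{-1/2}$. Then $f(x)-\min f\le\varepsilon$. Every run from $y'$ whose gradients of $f$ have errors at most $\delta$ satisfies*
$$\|x'-x\|\le2\|y'-y\|+7R^2\delta/\varepsilon .$$
*Suppose further that the objective is an average of $n$ convex, $G$-Lipschitz, $L$-smooth losses with $\rho$-Lipschitz Hessians. Compute $m$ with $\max\{R,\eta G\}$ in place of $R$. Then, for every $n$, replacing one example changes any test loss by at most*
$$\frac{14G^2R^2}{\varepsilon n}\le\frac{14G^2T^2}{Ln}.$$

**Corollary 2 (Strongly convex objectives).** *Let $F,F'$ be $\mu$-strongly convex and $L$-smooth, with minimizers $x_*,x_*'$ and with gaps $\Delta,\widetilde\Delta$ as in Assumption 3. Let $\nabla^2F$ be $\rho$-Lipschitz and $\|y-x_*\|\le R$. Apply S-NAG with $\eta=1/\mu$ to $F-\frac\mu2\|\cdot-y\|^2$ from $y$, and to $F'-\frac\mu2\|\cdot-y'\|^2$ from $y'$. Then $\|x-x_*\|\le\xi R$ and*
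$$\|(x'-x)-(x_*'-x_*)\|\le\xi\big(2\|y'-y\|+(\Delta+R\widetilde\Delta)/\mu\big).$$

Taking $F'=F$ shows that $y\mapsto x$ is $2\xi$-Lipschitz on the ball of radius $R$ around $x_*$. Now consider a family $F_s$ whose gradient is continuously differentiable in $(s,x)$. Suppose that $\partial_s\nabla F_s$ is bounded by $\Delta$ and is $\widetilde\Delta$-Lipschitz in $x$. Dividing by $|s'-s|$ and passing to the limit gives
$$\|\partial_sx-\partial_sx_*\|\le\xi(\Delta+R\widetilde\Delta)/\mu .$$
Here $\partial_sx$ is the derivative through the whole computation, with no truncation.

**Remark 1 (Optimality).** The exponent $1/2$ is optimal already for quadratics (Nemirovski and Yudin, 1983). The sensitivity $R^2/\varepsilon$ is also optimal. For $\kappa\ge8$, take $f_\pm(x)=4\varepsilon(x\mp R)^2/R^2$. Their gradients differ by $16\varepsilon/R$, while any $\varepsilon$-minimizers differ by at least $R$.

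**Remark 2 (Comparison with high-precision solving).** Attia and Koren (2022) need no Hessian assumption and use $O(\sqrt\kappa\log n)$ gradients. Their bound is smaller than (3) when $n$ is polynomial in $\kappa$, and it diverges as $n\to\infty$. Our bound holds for all $n$ with a single algorithm, and it also controls derivatives.

## 5 Limits of Stable Acceleration

We first show that Assumption 2 does not make the classical method stable.

**Proposition 2.** *There are absolute constants $c,C>0$ such that the following holds for all large $\kappa$. There is a $1$-smooth, $\kappa^{-1}$-strongly convex $F$ on $\mathbb R^2$ with $C$-Lipschitz Hessian, and a point $x_0$ at distance $1$ from its minimizer. The iterates (1) with $\mathcal T(w)=w-\nabla F(w)$ and $b=\sqrt\kappa$ satisfy*
$$\max_{i\in\{k,k+1\}}\|\partial x_i/\partial x_0\|\ge\exp(c\kappa^{1/4})\qquad\text{for all }\sqrt\kappa\le k\le c\kappa^{3/4}.$$

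Next we show that every algorithm must pay for a large $\rho$. Let $\mathcal F_\rho$ be the class of convex $1$-smooth functions on $\mathbb R^d$ with a $\rho$-Lipschitz Hessian and a minimizer in the unit ball. Call an algorithm *$\Lambda$-stable* if its outputs on any $f,f'\in\mathcal F_\rho$ are within $\Lambda\sup\|\nabla f-\nabla f'\|$ of each other. For a randomized algorithm, we require this in expectation under some coupling.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\Lambda\ge1$, $C\log(2T\Lambda)\le m\le T$ and $\rho,d\ge e^{Cm}$. If a $\Lambda$-stable algorithm makes $T$ value-and-gradient queries and has expected error at most $\varepsilon$ on $\mathcal F_\rho$, then*
$$T^2\ge\frac{c\,m}{\varepsilon\log(2T\Lambda)} .$$

**Corollary 3 (Threshold).** *Let $\varepsilon=1/\kappa$, $\rho=\rho(\kappa)$ and $\kappa\to\infty$. The following are equivalent.*

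1. *Some algorithm has error $\varepsilon$ on $\mathcal F_\rho$, is $\kappa^{O(1)}$-stable, and makes $\kappa^{1/2+o(1)}$ queries, uniformly in $d$.*
2. *$\log(2+\rho)=\kappa^{o(1)}$.*

*When they hold, S-NAG achieves the first statement with $\Lambda=7\kappa$.*

## 6 Conclusion and Discussion

With a Lipschitz Hessian, a deterministic method can have the optimal exponent of acceleration together with optimal sensitivity at every scale. Corollary 3 shows exactly how large the Lipschitz constant may be. Our guarantees concern unconstrained problems and the final output, and intermediate iterates may be far more sensitive. We do not know whether the overhead in (3) can be made polylogarithmic.

## Appendix

### A.1 Proof of Supporting Lemmas and Proposition 1

In A.1 and A.2 we take $L=1$.

**Lemma 1.** *Let $\psi$ be $1$-smooth and $b^{-2}$-strongly convex, with minimizer $p$. Let $x_{-1}$ and $w_k$ be as in (1), and suppose that for all $k$*
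$$\|x_{k+1}-(w_k-\nabla\psi(w_k))\|\le\frac{\|w_k-p\|}{6b^2}+\epsilon .$$
*Then $\|x_k-p\|$ and $\|w_k-p\|$ are both at most $2b\,e^{-k/(4b)}\|x_0-p\|+6b^2\epsilon$.*

*Proof.* Assume $p=0$ and $\psi(0)=0$. Put
$$q=1/b,\qquad v_k=bx_k-(b-1)x_{k-1},\qquad V_k=\psi(x_k)+\tfrac{q^2}2\|v_k\|^2 .$$
First consider an exact step from any state $(x,v)$, with query $w$ and $g=\nabla\psi(w)$. Then $v^+=u-bg$, where $u=(1-q)v+qw$ and $qu=w-(1-q)x$. Since $\psi(x^+)\le\psi(w)-\|g\|^2/2$,
$$\begin{aligned}V^+&\le\psi(w)-\langle g,w-(1-q)x\rangle+\tfrac{q^2}2\|u\|^2\\&\le(1-q)\big[\psi(w)+\langle g,x-w\rangle+\tfrac{q^2}2\|v\|^2\big]+q\big[\psi(w)-\langle g,w\rangle+\tfrac{q^2}2\|w\|^2\big]\\&\le(1-q)V .\end{aligned}$$
The last step uses convexity in the first bracket and strong convexity in the second.

Let $Z_k=b\sqrt{2V_k}$. The function $\sqrt{2\psi}$ is $1$-Lipschitz because $\|\nabla\psi\|^2\le2\psi$. An error of norm $t$ in $x_{k+1}$ therefore changes $Z_{k+1}$ by at most $\sqrt2\,bt$. We have $\|x_k\|,\|v_k\|\le Z_k$, and $w_k=(bx_k+v_k)/(b+1)$ obeys the same bound. Hence
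$$Z_{k+1}\le\Big(1-\frac1{2b}+\frac{\sqrt2}{6b}\Big)Z_k+\sqrt2\,b\epsilon\le\Big(1-\frac1{4b}\Big)Z_k+\sqrt2\,b\epsilon .$$
Iterating from $Z_0\le2b\|x_0\|$ proves the claim. ∎

**Proof of Proposition 1.** Put $d_k=x_k'-x_k$ and $\bar d_k=w_k'-w_k$. By linearity, $\bar d_k$ is the extrapolation (1) of the sequence $d_k$. The function
$$\psi(d)=\frac{\eta f'(p+d)+\frac12\|p+d-y'\|^2}{1+\eta}$$
is $1$-smooth and $b^{-2}$-strongly convex, with minimizer $d_*=p'-p$. Let $e_k$ be the gradient error at step $k$. Using $G_{\eta,y}(p)=p$, we get
$$\begin{aligned}d_{k+1}&=\frac{\eta\big(\bar d_k-\nabla f'(w_k+\bar d_k)+\nabla f(w_k)-e_k\big)+y'-y}{1+\eta},\\ \bar d_k-\nabla\psi(\bar d_k)&=\frac{\eta\big(\bar d_k-\nabla f'(p+\bar d_k)+\nabla f(p)\big)+y'-y}{1+\eta}.\end{aligned}$$
For every $d$, however large,
$$\nabla f(w_k+d)-\nabla f(w_k)-\nabla f(p+d)+\nabla f(p)=\int_0^1\big(\nabla^2f(w_k+td)-\nabla^2f(p+td)\big)d\;\mathrm dt ,$$
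and this vector has norm at most $\rho a\|d\|$. The values of $\nabla f'-\nabla f$ at $w_k+d$ and $p+d$ differ by at most $\widetilde\Delta a$. Therefore
$$\|d_{k+1}-(\bar d_k-\nabla\psi(\bar d_k))\|\le\rho a\|\bar d_k-d_*\|+\rho a\|d_*\|+\frac{\eta}{b^2}(\delta+\widetilde\Delta a).$$
Since $\rho a\le1/(6b^2)$, Lemma 1 applies to $(d_k)$ and gives the bound. ∎

Write $p_j=\operatorname{prox}_{\eta_jf}$ and $r_j(y)=\|y-p_j(y)\|$. We will use $2\le B\le\sqrt\kappa$, $b_j^2\le2\kappa$ and $e^m\ge400\kappa^4(1+\rho R)$.

**Lemma 2.** *For every $j$ and $y$, we have $\|S_j(y)-p_j(y)\|\le e^{-m}r_j(y)$. For $j\ge2$, also:*

*(a) every center $z$ passed to $S_{j-1}$ has $r_{j-1}(z)\le3B\,r_j(y)$;*

*(b) every query of the settling phase is within $15\kappa e^{-m}r_j(y)$ of $p_j(y)$.*

*Proof.* The map $w\mapsto w-\nabla f(w)$ is nonexpansive. So $G_{\eta_1,y}$ contracts by the factor $1-b_1^{-2}$ towards its fixed point $p_1(y)$. This proves the case $j=1$.

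Let $j\ge2$, $p=p_j(y)$ and $r=r_j(y)$. Consider the Moreau envelope
$$\psi(w)=\min_x\Big\{\frac{\eta_jf(x)+\frac12\|x-y\|^2}{B^2-1}+\frac12\|x-w\|^2\Big\}.$$
It is $1$-smooth and $B^{-2}$-strongly convex, with minimizer $p$. Completing the square gives
$$w-\nabla\psi(w)=p_{j-1}(z(w)),\qquad z(w)=(1-B^{-2})w+B^{-2}y .$$
In particular $p_{j-1}(z(p))=p$, so $r_{j-1}(z(p))=r/B^2$. Since $\mathrm{Id}-p_{j-1}$ is nonexpansive,
$$r_{j-1}(z(w))\le\|w-p\|+r/B^2 .\tag{4}$$

By induction, transport satisfies Lemma 1 with $b=B$ and $\epsilon=e^{-m}r/B^2$. Its extrapolated points are thus within $(2B+6e^{-m})r$ of $p$, and (4) gives (a). Its output satisfies
$$\|u-p\|\le(2B+6)e^{-m}r\le5Be^{-m}r .$$
Settling satisfies Lemma 1 with $b=b_j$ and $\epsilon=0$. Its queries are within $10b_jBe^{-m}r\le15\kappa e^{-m}r$ of $p$, which is (b). Its output is within $15\kappa e^{-2m}r\le e^{-m}r$ of $p$. ∎

**Lemma 3.** *Suppose that $r_j(y)\le(3B)^{D-j}R$. Let $S_j'(y')$ be the output of a run from any $y'$ whose gradients are within $\bar\delta$ of those of $f$. Then*
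$$\|S_j'(y')-S_j(y)\|\le2\|y'-y\|+7\eta_j\bar\delta .$$

*Proof.* Put $Y=\|y'-y\|$ and $\Gamma=Y+\eta_j\bar\delta$. For $j=1$, one step turns a distance $t$ between the runs into at most $(\eta_1(t+\bar\delta)+Y)/(1+\eta_1)$. The distance therefore never exceeds $\Gamma$.

Let $j\ge2$. By Lemma 2(a), the induction hypothesis applies to every inner call of the reference run. Suppose that the two transport sequences differ by at most $M\ge\Gamma$ up to step $k$. The next centers then differ by at most $3M$. The next iterates differ by at most $6M+7\eta_{j-1}\bar\delta\le8M$. Hence
$$\|u'-u\|\le8^N\Gamma\le e^{3N}\Gamma .$$

Apply Proposition 1 to the settling phase, with $f'=f$ and error bound $\bar\delta$. Then $\|p'-p\|\le Y$ and $E_0\le2e^{3N}\Gamma$. Since $(3B)^D\le B^{3D}=\kappa^{3/2}$, Lemma 2(b) allows $a=15\kappa^{5/2}e^{-m}R$. For this value,
$$6b_j^2\rho a\le180\kappa^{7/2}\rho Re^{-m}\le\tfrac12 .$$
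The outputs therefore differ by at most
$$Y+4b_je^{-m}\Gamma+\tfrac12Y+6\eta_j\bar\delta\le2Y+7\eta_j\bar\delta .\qquad∎$$

### A.2 Proof of Theorem 1

**Accuracy.** Let $b=b_D$ and $\omega=2be^{-m}$. Both $\omega$ and $6b^2\rho R\omega$ are at most $1/100$. Let $x^{(0)}=S_D(y)$, and let $x^{(1)}$ and $x^{(2)}=x$ be the results of the two final runs. Lemmas 1 and 2 give
$$\|x^{(0)}-p\|\le e^{-m}\|y-p\|,\qquad\|x^{(i)}-p\|\le\xi e^{-m}\|y-p\|\quad(i=1,2).$$
The queries of the two final runs are within $\omega R$ and $\xi\omega R$ of $p$, respectively.

**Stability.** Put $\Gamma=\|y'-y\|+\kappa(\Delta+\delta)$ and $E^{(i)}=\|(x'^{(i)}-x^{(i)})-(p'-p)\|$. Strong convexity of the proximal objective gives $\|p'-p\|\le\|y'-y\|+\kappa\Delta\le\Gamma$. Lemma 3 with $\bar\delta=\Delta+\delta$ then gives $E^{(0)}\le8\Gamma$. Applying Proposition 1 twice, now with the actual $f'$,
$$\begin{aligned}E^{(1)}&\le\omega E^{(0)}+\Gamma/100+6\kappa\delta+6\omega\kappa R\widetilde\Delta\le7\Gamma+\kappa R\widetilde\Delta,\\E^{(2)}&\le\xi\omega E^{(1)}+\xi\Gamma/100+6\kappa\delta+6\xi\omega\kappa R\widetilde\Delta\le\xi(\Gamma+\kappa R\widetilde\Delta)+6\kappa\delta .\end{aligned}$$
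This implies (2).

**Cost.** Let $T_j$ be the number of gradients used by $S_j$. Then
$$T_1\le3B^2m,\qquad T_j\le5Bm\,T_{j-1}+100B^{j+1}m .$$
Since $m\ge11$, induction gives $T_j\le(10m)^jB^{j+1}$. The two final runs use at most $12\sqrt\kappa\,(m+\log(1/\xi))$ gradients. Adding these proves the first bound on $T$.

For (3), put $t=\sqrt{\log\kappa/(2\log(10m))}$ and $D=\lceil t\rceil$. Either $D=1$ or $D\le2t^2\le\log_4\kappa$, so this depth is admissible. Finally,
$$(10m)^D\kappa^{1/(2D)}\le(10m)^{t+1}\kappa^{1/(2t)}=10m\,e^{\sqrt{2\log\kappa\log(10m)}} .\qquad∎$$

### A.3 Proofs of the Corollaries

**Corollary 1.** Let $\phi=f+\|\cdot-y\|^2/(2\eta)$. Comparing $p$ with a minimizer of $f$ gives $\phi(p)\le\min f+R^2/(2\eta)$. By smoothness,
$$f(x)\le\phi(x)\le\phi(p)+\frac{1+\kappa}{2\eta}\xi^2R^2\le\min f+\varepsilon .$$
The sensitivity bound is (2) with $f'=f$, together with $\|p'-p\|\le\|y'-y\|$.

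For $G$-Lipschitz losses, $\|y-p\|=\eta\|\nabla f(p)\|\le\eta G$ on every sample, so Assumption 1 holds with the enlarged radius. Replacing one example changes each gradient by at most $\delta=2G/n$. A test loss therefore changes by at most $14\eta G^2/n$. Also $\eta L=\kappa\le T^2$. ∎

**Corollary 2.** The two shifted objectives are convex and $L$-smooth, and their proximal points are $x_*$ and $x_*'$. Their gradient difference is $\nabla F'-\nabla F+\mu(y'-y)$. It is bounded by $\Delta+\mu\|y'-y\|$ and is $\widetilde\Delta$-Lipschitz. Apply (2) with $\delta=0$. ∎

**Corollary 3.** If $\log(2+\rho)=\kappa^{o(1)}$, apply Corollary 1 and (3). Otherwise $\log\rho\ge\kappa^\alpha$ along a subsequence, for some $\alpha\in(0,1/2)$. Suppose that the first statement holds, and pad the algorithm so that $T\ge\sqrt\kappa$. Theorem 2 with $m=\kappa^\alpha/C$ gives $T^2=\Omega(\kappa^{1+\alpha}/\log\kappa)$, a contradiction. ∎

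### A.4 Proof of Proposition 2

Notation in this subsection is local. One coordinate acts as a clock and drives a parametric resonance in the other. Put $\mu=b^{-2}$, $\beta=(b-1)/(b+1)$ and $P=\lfloor\sqrt b\rfloor$.

**The clock.** Run (1) on $\mu u^2$ from $u_0=1$. The characteristic roots are $\lambda,\bar\lambda=1-(1\pm i)/b+O(b^{-2})$. Hence, uniformly for bounded $t=k/b$,
$$u_k=e^{-t}(\cos t+\sin t)+o(1),\qquad b(u_k-u_{k+1})=2e^{-t}\sin t+o(1).$$
Also $|u_k|\le1/4$ for $k\ge2b$. The queries $w_k=u_{k+1}/(1-2\mu)$ thus decrease by $\Theta(1/b)$ per step for $b/2\le k\le b$. They visit this range of values at no other time.

Take $\Theta(\sqrt b)$ consecutive blocks of $P$ steps inside $[b/2,b]$, and fix a small absolute constant $\epsilon$. For each block, place a rescaled copy of a fixed smooth nonnegative bump on the interval crossed during its middle $\epsilon P$ steps. Let $h$ be the sum of the bumps, with heights chosen so that $\sum_kh(w_k)=8/P$ in each block. The widths are $\Theta(1/P)$ and the heights are $\Theta(P^{-2})$. So $\|h^{(i)}\|_\infty=O(P^{i-2})$ for $i\le3$.

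**The objective.** Fix a smooth $\chi_0$ supported on $[-2,2]$ and equal to $v^2/2$ on $[-1,1]$. Fix a smooth convex $\chi_1$ that vanishes near $0$, has compactly supported second derivative, and satisfies $\chi_1''\ge1+\|\chi_0''\|_\infty$ for $1\le|v|\le2$. With $r=c_0P^{-2}$ for a small constant $c_0$, set
$$F(u,v)=\mu(u^2+v^2)+h(u)\,r^2\chi_0(v/r)+\|h\|_\infty\,r^2\chi_1(v/r).$$
All third derivatives are $O(1)$, and $\|\nabla^2F\|=O(P^{-2})\le1$.

We check strong convexity. For $|v|\ge2r$, the Hessian is diagonal and at least $2\mu I$. For $|v|\le2r$, we have $F_{uu}-\mu\ge\mu/2$ and $F_{vv}-\mu\ge h(u)$, using $\mu=\Theta(P^{-4})$. A nonnegative smooth function satisfies $h'^2\le2h\|h''\|_\infty$, so $F_{uv}^2\le\mu h(u)/2$. Thus $F$ is $\mu$-strongly convex, with minimizer $0$.

**The resonance.** From $(1,0)$, the iterates are $(u_k,0)$. The derivative $s_k=\partial v_k/\partial v_0$ starts from $s_{-1}=s_0=1$. With $t_k=P(s_k-s_{k-1})$, it obeys
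$$t_{k+1}=\beta t_k-P(2\mu+h(w_k))(s_k+\beta t_k/P),\qquad s_{k+1}=s_k+t_{k+1}/P .$$
By the discrete Grönwall inequality, the state within a block is bounded by an absolute multiple of its initial norm. Relative to that norm, the terms $1-\beta$ and $P\mu$ contribute $O(1/P)$ over the block, and $s_k$ changes by $O(\epsilon)$ during the bump. Up to $O(\epsilon+1/P)$, one block therefore acts on $(s,t)$ by
$$\begin{pmatrix}1&\frac12\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-8&1\end{pmatrix}\begin{pmatrix}1&\frac12\\0&1\end{pmatrix}=-\begin{pmatrix}3&1\\8&3\end{pmatrix}.$$
The first block starts with $s\ge1/2$ and $t=O(1/P)$. After it, $s$ and $t$ have the same sign. Every later block preserves this property and at least doubles $|s|$. At the end $k_0\le b$ of the last block, $|s_{k_0}|\ge e^{\Omega(\sqrt b)}$.

Afterwards $s_k=\operatorname{Re}(\gamma\lambda^{k-k_0})$ with $|\gamma|\ge|s_{k_0}|$. Since $|\arg\lambda|=\Theta(1/b)$, one of $|s_k|$ and $|s_{k+1}|$ is $\Omega(|\gamma|e^{-2k/b}/b)$. This is at least $e^{c\sqrt b}$ for $k\le cb^{3/2}$. ∎

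### A.5 Proof of Theorem 2

Notation in this subsection is local. We build pairs of objectives that differ by a tiny linear term, but look to the algorithm like two rotations of the same chain. Stability then bounds a polynomial, formed from the mean output, on a complex arc. This bound is incompatible with accuracy.

**Parameters.** Put
$$\gamma=\Big(\frac m{48T}\Big)^2,\qquad s=\lceil m/\gamma\rceil,\qquad k=\big\lceil9\sqrt{s\log(2T\Lambda)}\big\rceil,\qquad\ell=128k,$$
$$N=\max\{\ell,T+2\},\qquad\beta=\frac{\ell^{-3/2}}{10},\qquad a=\frac{e^{-m}}{100T^2},\qquad\zeta_0=\frac\gamma{2m}.$$
Taking $C\ge21$ ensures $\sqrt s\le k\le100T\le2s$. Let $\theta=e^{-C_1m}$ and $\theta_0=7\theta\sqrt N/a^2$. Choose the absolute constant $C_1$ so that $\theta\le a/6$ and $\theta_0\le10^{-6}\ell^{-2}$. Since $\ell^2=O(T^2\log(2T\Lambda)/m)$, it suffices to prove $\varepsilon=\Omega(\ell^{-2})$.

**Step 1: two embeddings of a chain.** On $\mathbb R^N$ let $(\partial x)_j=x_j-x_{j+1}$, with $x_{N+1}=0$. Put $J=\partial^\top\partial/16$ and $H=J(I-J)^{-1}$, so that $\|J\|\le1/4$ and $J\preceq H\preceq\frac43J$. Write $\|y\|_H^2=y^*Hy$, and let $W_t$ be the span of the first $t$ coordinates.

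Define $p_0=p_1=1$ and $p_{j+1}=(2-4z)p_j-p_{j-1}$. Then
$$p_j\big(\sin^2\tfrac\omega2\big)=\frac{\cos((j-\frac12)\omega)}{\cos(\omega/2)},\qquad|p_j(z)|\le e^{4(j-1)\sqrt{|z|}}\quad(j\ge1).\tag{5}$$
For the inequality, put $t=2\sqrt{|z|}$. The quantity $\max\{|p_j|,|p_j-p_{j-1}|/t\}$ grows by a factor of at most $1+t+t^2\le e^{2t}$ per step.

Let $z(\zeta)=4\zeta/(1+\zeta)$. On the disc $|\zeta-\zeta_0|\le\gamma$ we have $|z|\le9\gamma$, so $4T\sqrt{|z|}\le m/4$. For $\zeta$ on the vertical diameter of this disc, define $c\in\mathbb C^N$ by $c_j=a\,p_j(z(\zeta))$ for $j\le T+1$, and $c_j=0$ otherwise. We also allow $c=0$. By (5), $\|c\|_H^2\le\zeta_0/2$ and $a^2+\|c\|^2\le1$. Set
$$M_0=\operatorname{Re}(cc^*),\qquad M=a^2I+M_0,\qquad U_\pm=\begin{pmatrix}(I-M)^{1/2}\\\pm M^{1/2}\end{pmatrix}.$$
Then $U_\pm^\top U_\pm=I$ and $U_\mp^\top U_\pm=I-2M$. We claim that
$$\|(I-2M)y\|_H\le(1-2a^2)\|y\|_H\qquad\text{for }y=(I-J)x,\ x\in W_T.\tag{6}$$
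This is clear if $c=0$. Otherwise $(Jc)_j=(z/4)c_j$ for $j\le T$, so $c^\top Hy=\zeta\,c^\top y$. Hence
$$\langle Hy,M_0y\rangle=\zeta_0|c^\top y|^2,\qquad\|M_0y\|_H^2\le\tfrac{\zeta_0}2|c^\top y|^2 .$$
It follows that $\|(I-\alpha M_0)y\|_H\le\|y\|_H$ for $0\le\alpha\le4$. Taking $\alpha=2/(1-2a^2)$ proves (6).

**Step 2: one convex function containing both embeddings.** Let $Z=\{w:\|\partial w\|_\infty\le4\theta\}$, and define
$$\nu_0(y)=\min_{w\in Z}\|y-w\|_H,\qquad\nu(Y)=\max_\pm\nu_0(U_\pm^\top Y),$$
$$r_0(x)^2=\min_y\{\nu_0(y)^2+\|x-y\|^2\},\qquad r(X)^2=\min_Y\{\nu(Y)^2+\|X-Y\|^2\}.$$
The function $\nu_0$ is $1$-Lipschitz, and $\|y\|_H-2\theta\sqrt N\le\nu_0(y)\le\|y\|_H$. Minimizing over $y$ first gives
$$r_0(x)^2=\min_{w\in Z}\|x-w\|_J^2=\sum_j\big(|(\partial x)_j|/4-\theta\big)_+^2,\tag{7}$$
with minimizer $y=x-J(x-w)$ for the optimal $w$.

Let $\chi(t)=\frac12(t-\theta_0)_+^2$ and $g=\chi\circ r$. Since $r(X)$ is the distance from $(X,0)$ to the epigraph of $\nu$, the function $g$ is half the squared distance to a convex set. It is therefore convex and $1$-smooth, and $g(X)\le\|X\|^2/2$.

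For either sign $\sigma$, we always have $r(X)\ge r_0(U_\sigma^\top X)$. We claim that
$$g(X)=\chi\big(r_0(U_\sigma^\top X)\big)\qquad\text{whenever }\operatorname{dist}(X,U_\sigma W_T)\le\theta .\tag{8}$$
Choose $x^\circ\in W_T$ with $\|X-U_\sigma x^\circ\|\le\theta$. Put $y^\circ=(I-J)x^\circ$ and $x=U_\sigma^\top X$. Let $Y=X-U_\sigma J(x-w)$, with $w$ optimal in (7). Then $\|Y-U_\sigma y^\circ\|\le2\theta\sqrt N$. By (6),
$$\nu_0(U_\sigma^\top Y)\ge\|y^\circ\|_H-4\theta\sqrt N,\qquad\nu_0(U_{-\sigma}^\top Y)\le(1-2a^2)\|y^\circ\|_H+2\theta\sqrt N .$$
If $\|y^\circ\|_H\ge3\theta\sqrt N/a^2$, the first term attains the maximum in $\nu(Y)$, so $r(X)\le r_0(x)$. Otherwise, testing the point $U_\sigma y^\circ$ gives $r(X)\le\theta+2\|y^\circ\|_H\le\theta_0$, and both sides of (8) vanish. This proves (8).

**Step 3: the objectives.** Let $\tilde g$ be the average of $g$ over a ball of radius $\theta/4$ in $\mathbb R^{2N}$. It is convex and $1$-smooth, its Hessian is $O(N/\theta)$-Lipschitz, and $g\le\tilde g\le g+\theta^2$.

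Let $\operatorname{smax}(u,v)=(u+v+\varphi(u-v))/2$, where $\varphi$ is smooth, convex, and equal to $|t|$ for $|t|\ge1$. For a uniformly random $O\in\mathbb R^{d\times2N}$ with orthonormal columns, set
$$f_\sigma(X)=\operatorname{smax}\big(\tilde g(O^\top X),\|X\|^2-6\big)+\frac{\|X\|^2}{2\ell^2}-\beta\langle OU_\sigma e_1,X\rangle .$$
The first term equals $\tilde g(O^\top X)$ for $\|X\|\le2$, and equals $\|X\|^2-6$ for $\|X\|\ge4$. So $f_\sigma$ is convex and $C_0$-smooth for an absolute $C_0\ge1$, and its Hessian is $O(N/\theta)$-Lipschitz.

For $\|X\|\le1$ and $x=U_\sigma^\top O^\top X$, (7) gives
$$f_\sigma(X)\ge\frac{\|\partial x\|^2}{32}+\frac{\|X\|^2}{2\ell^2}-\beta x_1-\theta_0 .\tag{9}$$
Put $u=\ell\|\partial x\|/4$ and use $x_1^2\le2\|x\|\|\partial x\|$. On the unit sphere,
$$\ell^2f_\sigma(X)\ge\frac{1+u^2}2-\frac{\sqrt{8u}}{10}-\ell^2\theta_0>0=f_\sigma(0).$$
Hence $f_\sigma/C_0\in\mathcal F_\rho$ when $C$ is large, and we run the algorithm on these functions. Projecting its output $\hat X$ onto the unit ball preserves stability and, by convexity, does not increase $f_\sigma$. We may thus assume $\|\hat X\|\le1$.

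**Step 4: the algorithm does not see $c$ or $\sigma$.** Complete $U_\sigma$ to an orthogonal matrix, and let $v_1,\dots,v_{2N}$ be the images of its columns under $O$. They form a uniformly random orthonormal frame. Call the $i$-th query $X$ *good* if $\|X\|>4$, or if
$$|\langle v_j,X\rangle|\le\frac{\theta}{4\sqrt{2N}}\qquad\text{for all }j\ge i .$$
Treat the output as query $T+1$. By (7), (8) and the rotational symmetry of the averaging, the answer to a good $i$-th query is a function of $X$ and $v_1,\dots,v_i$ alone. Its formula does not involve $c$ or $\sigma$.

Consider the idealized run that always answers by this formula, keeping only the terms $j<i$ of (7). Its $i$-th query depends only on the seed and on $v_1,\dots,v_{i-1}$. Concentration on the sphere shows that all its queries are good, except with probability at most
$$4N(T+1)\exp\Big(-\frac{(d-T)\theta^2}{1024N}\Big)\le\theta .$$
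On the good event, the real and idealized runs coincide. Define $\bar x\in W_T$ by $\bar x_j=\mathbb E\langle v_j,\hat X\rangle$ for $j\le T$, computed in the idealized run. Then $\|\bar x\|\le1$, the vector $\bar x$ does not depend on $c$ or $\sigma$, and every real run satisfies
$$\|\mathbb E[O^\top\hat X]-U_\sigma\bar x\|\le3\theta .\tag{10}$$

**Step 5: consequence of stability.** Let $P(z)=\sum_j\bar x_jp_j(z)$. The gradients of $f_+$ and $f_-$ differ by a constant vector of norm $2\beta\sqrt{M_{11}}\le a$. For $\zeta$ on the vertical diameter, stability and (10) give
$$2a|P(z(\zeta))|=2|c^\top\bar x|\le\|U_+\bar x-U_-\bar x\|\le\Lambda a+6\theta .$$
Put $A=\Lambda\sqrt T$. Then $|P(z(\zeta))|\le A$ on the diameter. By (5), $|P(z)|\le Ae^{4T\sqrt{|z|}}$ everywhere.

Write $w=\zeta-\zeta_0$. On the left half-disc, multiply $P(z(\zeta))$ by $\exp\big(m(2w/\gamma+w^2/\gamma^2)\big)$. This factor has modulus at most $1$ on the diameter and at most $e^{-m}$ on the arc. On the right half-disc, use the same factor with $-w$ in place of $w$. The maximum principle gives $|P(z(\zeta))|\le Ae^{3m|w|/\gamma}$ on the whole disc.

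If $|z|\le\gamma$, then $|w|\le|z|/3+\zeta_0\le\gamma$, so this bound applies. If $|z|\ge\gamma$, then $4T\sqrt{|z|}\le m|z|/\gamma$. In both cases,
$$|P(z)|\le5Ae^{s|z|}.\tag{11}$$

Extend $\bar x$ by zeros to all $j>T$, and by $\bar x_{1-j}=\bar x_j$ to all integers. Let $S$ be a sum of $s$ independent steps, each equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. By (5) and Fourier inversion, with $z=\sin^2(\omega/2)$,
$$\mathbb E\,\bar x_{k+S}=\frac1{2\pi}\int_{-\pi}^{\pi}(1+e^{-i\omega})P(z)(1-z)^se^{ik\omega}\,\mathrm d\omega .$$
The integrand is entire and $2\pi$-periodic, so we may shift the contour to $\operatorname{Im}\omega=t=k/(2s)\le1$. There $|z|+|1-z|=\cosh t$, which gives $|1-z|^se^{s|z|}\le e^{st^2}$. Using (11) and $\ell\le12800T$,
$$|\mathbb E\,\bar x_{k+S}|\le20Ae^{-k^2/(4s)}\le\frac{20\Lambda\sqrt T}{(2T\Lambda)^{20}}<\frac{\beta\ell}8 .\tag{12}$$

**Step 6: consequence of accuracy.** Take $c=0$, so that $g(U_\sigma x)\le\frac12\|x\|_H^2$ for every $x$. Evaluating $f_\sigma$ at $OU_\sigma x$ with $x_j=\frac\beta2(\ell+1-j)_+$ gives
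$$\min f_\sigma\le\beta^2\ell\Big(\frac1{96}+\frac18-\frac12\Big)+\theta^2\le-\frac{\beta^2\ell}3 .$$
Suppose that $C_0\varepsilon\le\beta^2\ell/24$. Then (9), Jensen's inequality and (10) yield
$$\frac{\|\partial\bar x\|^2}{32}-\beta\bar x_1\le-\frac{\beta^2\ell}4 .$$
By Cauchy–Schwarz, $|\bar x_1-\bar x_{k+S}|\le\sqrt{k+|S|}\,\|\partial\bar x\|$. Also $\mathbb E|S|\le\sqrt s\le k$. Therefore
$$\mathbb E\,\bar x_{k+S}\ge\frac{\beta\ell}4+\frac{\|\partial\bar x\|^2}{32\beta}-\sqrt{2k}\,\|\partial\bar x\|\ge\frac{\beta\ell}4-16\beta k=\frac{\beta\ell}8 .$$
This contradicts (12). Hence $\varepsilon>\beta^2\ell/(24C_0)=\Omega(\ell^{-2})$, which proves the theorem. ∎
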